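\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\newcommand{\X}{\underline{X}}

\begin{document}

\title{Startup Acquisitions: Sharp Bounds on Talent Hoarding with Many Firms and Uncertain Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Benkert, Letina, and Liu show that when two rivals approach a startup in a known order, a poorly matched first mover may buy it to keep its talent from the other. We extend this result to any number of firms and arbitrary information about the order of moves. With i.i.d.\ binary match qualities and a price equal to the startup's stand-alone value, we find the exact set of equilibrium probabilities of such \emph{talent hoarding}. Two thresholds separate the markets in which hoarding is impossible, possible, and unavoidable. The upper threshold is unchanged if firms have information about their rivals' matches. It is also unchanged if, instead, the sequential game is replaced by any finite protocol with the same price and no side payments, provided the startup is sold whenever some firm is well matched.
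\end{abstract}

\section{Introduction}

A competition authority that reviews the purchase of a small startup may be able to estimate what the team is worth to the buyer and to its rivals. It is much less likely to learn who approached the founders first, who would have come next, or what each firm believed about this. A theory of harm that relies on such details is hard to apply.

Talent hoarding appears to be a theory of this kind. \citet{BLL}, henceforth BLL, consider two incumbents that can acquire a startup for its employees. Each has a high match with probability $\lambda$, and only high-match acquihires are profitable on their own. BLL's Proposition 1 shows that a low-match first mover nonetheless buys once $\lambda$ reaches a threshold $\lambda_A$. The result is for two firms that know the order in which they move. We ask what can be predicted without these restrictions.

We obtain three results. They keep BLL's i.i.d.\ binary matches, and they fix the price at the startup's stand-alone value, which is the equilibrium price in BLL's baseline model.

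Our main result, Proposition \ref{prop:main}, allows any number $n$ of firms and any information about the order of moves. It gives the exact set of equilibrium hoarding probabilities. Below a threshold $\lo_n$, hoarding never occurs. Between $\lo_n$ and a second threshold $\hi_n$, every probability from $0$ to $1-\lambda$ can arise. Above $\hi_n$, every equilibrium under every information structure involves hoarding, and we give its smallest probability in closed form. This last case obtains exactly when
\[
\Pr(\text{at least two high matches}\mid\text{at least one high match})>\lambda_A .
\]

Second, we solve the $n$-firm game with a commonly known order. Apart from ties, the equilibrium is unique. For fixed payoffs, the probability of hoarding is eventually periodic in $n$.

Third, the threshold $\hi_n$ applies well beyond this class of games. It is unchanged if firms have arbitrary information about their rivals' matches, and we again find the exact set of hoarding probabilities. It is also unchanged if privately informed firms play any finite protocol without side payments, provided the startup is sold whenever some firm has a high match. The protocol does matter for the amount of hoarding. Hold $\lambda$ and payoffs fixed, with $\lambda_A<1$, and let $n$ grow. In the sequential game, the smallest hoarding probability stays bounded away from zero. Over all protocols it is of exact order $1/\sqrt{n\ln n}$, and we identify the constant.

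For the sequential game, we also extend the condition for unavoidable hoarding to general bounded match distributions.

\paragraph{Related literature.} The closest work is BLL. In addition to their baseline result, they construct one equilibrium for two firms that move in a uniformly random, unobserved order (their Proposition B2). For more than two firms, they give a Cournot limit result and a three-firm example. We characterize the hoarding probabilities of all equilibria, for every $n$. The preemption motive goes back at least to \citet{GN}, and \citet{JMS} study optimal selling to buyers who impose externalities on one another. \citet{JM} find cycles in finite-horizon bargaining with externalities, and the periodicity in Proposition \ref{prop:public} has a similar logic. \citet{BJN} give a different account of acquihires, based on monopsony power.

Our general method is borrowed. Using obedience constraints to make predictions across information structures is due to \citet{BM13,BM16}, and \citet{DE} extend this approach to the order of moves. Mediated reports and recommendations follow \citet{Myerson}. The idea that hiding a player's position relaxes incentive constraints appears in \citet{GS} and \citet{GM}. Our contribution is to derive and solve the resulting problems for the acquihire game.

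\section{Model}\label{sec:model}

There are $n\geq2$ symmetric firms and one startup, whose stand-alone value is $\pi_E$. Each firm privately observes its match $\theta\in\{H,L\}$. Matches are i.i.d.\ with $\Pr(H)=\lambda\in(0,1)$. We write $q=1-\lambda$ and let $N$ be the number of high matches.

Without an acquihire, each firm earns $\Pi_F$. If a firm with match $\theta$ acquires the startup, it earns $\bar\Pi_F^\theta-\pi_E$ and every rival earns $\underline\Pi_F^\theta$. BLL derive the price $\pi_E$ from take-it-or-leave-it bids in their baseline game. We take this price as an assumption and return to it in Section \ref{sec:robust}. Define
\begin{align*}
g&=\bar\Pi_F^H-\Pi_F-\pi_E, & c&=\Pi_F+\pi_E-\bar\Pi_F^L,\\
h&=\Pi_F-\underline\Pi_F^H, & \ell&=\Pi_F-\underline\Pi_F^L.
\end{align*}
Relative to the status quo, a high acquirer gains $g$ and a low acquirer loses $c$. Each rival loses $h$ in the first case and $\ell$ in the second. These numbers may depend on $n$, except where we say that payoffs are fixed.

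\begin{assumption}\label{ass}
(i) $g>0$, $c>0$, and $h>\ell\geq0$. (ii) $c<h$.
\end{assumption}

We maintain this assumption whenever matches are binary. Part (i) is BLL's Assumption 1. Part (ii) says that their threshold $\lambda_A=c/h$ is below one; if $c>h$, a low firm always prefers to pass. We abbreviate
\[
d=h-c>0,\qquad \Delta=h-\ell>0,\qquad \lambda_U=\frac{c-\ell}{h-\ell}=1-\frac d\Delta .
\]

A \emph{timing structure} is a joint distribution of an ordering of the firms and one private signal for each firm. Signal sets are finite, and the ordering and signals are independent of the matches. Firms move once each, in the realized order. A firm whose turn comes knows its match, its signal, and that the startup is still available. It either acquires the startup, which ends the game, or passes. Signals can be correlated in any way, so they can describe a public order, complete ignorance, or anything in between.

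Unless stated otherwise, equilibrium means sequential equilibrium, possibly mixed. A high firm acquires whenever it moves, since this yields $g>0$ and passing yields at most $0$. The \emph{hoarding rate} $X$ of an equilibrium is the probability that a low firm acquires the startup.

\paragraph{Example.} Take a Cournot duopoly with inverse demand $10-5Q$ and marginal cost $3$. An acquihire lowers the acquirer's marginal cost by $2$ if its match is high and by $1$ if it is low. With $\pi_E=0.9$, we have $(g,c,h,\ell)=(31.5,\,8.5,\,24,\,13)/45$ and $\lambda_A=17/48$.\hfill$\square$

\section{Talent Hoarding}\label{sec:main}

We first define the two thresholds. Let
\[
R_n=\Pr(N\geq2\mid N\geq1)=1-\frac{n\lambda q^{n-1}}{1-q^n}=1-\frac{n}{\sum_{j=0}^{n-1}q^{-j}} .
\]
As $\lambda$ runs through $(0,1)$, $R_n$ increases strictly from $0$ to $1$. Let $\hi_n$ be the unique $\lambda$ at which $R_n=c/h$, and let
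\[
\lo_n=\max\big\{0,\;1-(d/\Delta)^{1/(n-1)}\big\}.
\]
Thus $\lambda\geq\lo_n$ if and only if $d\geq\Delta q^{n-1}$. The number
\begin{equation}\label{eq:beta}
\beta=\sum_{j=1}^nq^j\big(d-hq^{n-j}\big)=\frac{dq(1-q^n)}\lambda-nhq^n=\frac{q(1-q^n)}{\lambda}\,(hR_n-c)
\end{equation}
has the sign of $\lambda-\hi_n$. If $\beta\geq0$, the first term of the sum must be positive, so $d>hq^{n-1}\geq\Delta q^{n-1}$. Hence $\lo_n<\hi_n$.

To describe the smallest hoarding rate, define for integers $k\geq1$
\begin{equation}\label{eq:b}
b_k=\sum_{j=1}^{k-1}q^j\big(\Delta q^{k-j}-d\big)=(k-1)\Delta q^k-\frac{d(q-q^k)}\lambda .
\end{equation}
Let $\varphi$ be the function on $[q^{n-1},q]$ that linearly interpolates the points $(q^k,b_k)$, $k=1,\dots,n-1$. It is concave, because these points lie on the graph of the concave function $y\mapsto\Delta y(\ln y/\ln q-1)-d(q-y)/\lambda$. Since $\varphi(q)=0$, the set $\{\varphi\geq0\}$ is an interval $[\hat y,q]$. Let $k^*$ be the smallest $k\in\{1,\dots,n-1\}$ with
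\[
\Delta q^k<dq^n+nh\lambda q^{n-1},
\]
and let $k^*=n-1$ if there is none. For $\lambda>\hi_n$, set
\begin{equation}\label{eq:floor}
y^*=\max\Big\{\hat y,\ \frac{\Delta q^n}d,\ q^{k^*}\Big\},\qquad \X_n=\frac{\beta y^*}{\beta+\varphi(y^*)}>0 .
\end{equation}

\begin{proposition}[Talent hoarding under any timing]\label{prop:main}
Let $\mathcal X_n$ be the set of hoarding rates of all equilibria of all timing structures. Under Assumption \ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item If $\lambda<\lo_n$, then $\mathcal X_n=\{0\}$.
\item If $\lo_n\leq\lambda\leq\hi_n$, then $\mathcal X_n=[0,1-\lambda]$.
\item If $\lambda>\hi_n$, then $\mathcal X_n=[\X_n,1-\lambda]$.
\item $\mathcal X_n=\{1-\lambda\}$, so that a low first mover always acquires, if and only if $\lambda>\max\{\hi_n,\lambda_U\}$.
\item For fixed $\lambda$ and fixed payoffs, case (iii) applies for all sufficiently large $n$, and $\X_n$ eventually equals a positive constant independent of $n$.
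\end{enumerate}
\end{proposition}

The proof reduces each equilibrium to the distribution of one random position. Let each firm carry out its private randomization in advance, so that it has a plan for what to do if its match is low. Let $K\in\{1,\dots,n,\infty\}$ be the first position whose occupant plans to acquire when low, with $K=\infty$ if there is none. Write $\mu_k=\Pr(K=k)$.

The matches, listed by position, are i.i.d.\ and independent of the order and the plans. Hoarding occurs exactly when $K\leq n$ and the first $K$ firms are low. Therefore $X=\sum_{k\leq n}\mu_kq^k$. Put
\[
a_k=dq^k-\Delta q^n\ \ (k<n),\qquad a_n=-cq^n,\qquad a_\infty=0,\qquad b_\infty=-\beta .
\]

\begin{lemma}\label{lem}
A distribution $\mu$ on $\{1,\dots,n,\infty\}$ arises in an equilibrium of some timing structure if and only if
\begin{equation}\label{eq:ob}
\sum_k\mu_ka_k\geq0\qquad\text{and}\qquad\sum_k\mu_kb_k\geq0 .
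\end{equation}
\end{lemma}

\begin{proof}
\emph{Necessity.} First let firm $i$ deviate by always passing when low. This changes the outcome only if $i$ is in position $K=k\leq n$ and the first $k$ firms are low. Given the order and the plans, the latter event has probability $q^k$. The firm then saves $c$. If $k=n$, it loses nothing. If $k<n$, all its successors are low with probability $q^{n-k}$, so its expected loss is at most $h-\Delta q^{n-k}$. The gains from these deviations, summed over $i$, are thus at least $-\sum_k\mu_ka_k$. No gain is positive, which gives the first inequality.

Now let firm $i$ deviate by always acquiring. This changes the outcome only if $i$ is in a position $j<K$ and the first $j$ firms are low. If $K=k\leq n$, passing leads to a low acquirer with probability $q^{k-j}$ and to a high acquirer otherwise. Acquiring therefore gains $d-\Delta q^{k-j}$. If $K=\infty$, it gains $d-hq^{n-j}$. By \eqref{eq:beta} and \eqref{eq:b}, the gains sum over $i$ to $-\sum_k\mu_kb_k$. This gives the second inequality.

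\emph{Sufficiency.} Draw the order uniformly. Each signal is either ``take'' or ``leave,'' and a low firm is to acquire exactly after ``take.''

Suppose $\mu_1<1$. Draw $K$ from $\mu$, independently of the order. If $K\leq n$, send ``take'' to positions $K$ and $n$. All other signals are ``leave.'' If the firm in position $K=k<n$ passes, its expected loss is now exactly $h-\Delta q^{n-k}$. By symmetry, a firm's ex-ante gain from disobeying ``take'' is $-\frac1n\sum_k\mu_ka_k$, and its gain from disobeying ``leave'' is $-\frac1n\sum_k\mu_kb_k$. Neither is positive. Each firm gets to move with positive probability after each signal that it can receive, so this is a sequential equilibrium.

Suppose $\mu_1=1$. Then $a_1\geq0$, that is, $d\geq\Delta q^{n-1}$. Let $m\leq n-1$ be the smallest positive integer with $d\geq\Delta q^m$. Send ``leave'' to positions $2,\dots,m$ and ``take'' to all others. A firm that moves after ``take'' infers that it is first, and passing would cost it $h-\Delta q^m\geq c$. A firm that moves after ``leave'' is off the equilibrium path. Under any consistent belief it is in some position $j\in\{2,\dots,m\}$, and its successors' matches follow the prior. Passing costs it $h-\Delta q^{m+1-j}<c$, by the minimality of $m$. Both recommendations are optimal.
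\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Lemma \ref{lem}, $\mathcal X_n$ is a linear image of a polytope. It is thus a closed interval, and it lies in $[0,q]$.

(i) If $\lambda<\lo_n$, then $a_k<0$ for all $k\leq n$, and $\beta<0$. The only solution of \eqref{eq:ob} is $\mu_\infty=1$.

(ii) If $\lambda\geq\lo_n$, then $a_1\geq0=b_1$, so $\mu_1=1$ is feasible and $q\in\mathcal X_n$. If $\lambda\leq\hi_n$, then $\mu_\infty=1$ is feasible and $0\in\mathcal X_n$.

(iii) Here $\beta>0$ and $q\in\mathcal X_n$, so it remains to minimize $X$. We have $a_\infty>a_n$ and $b_\infty-b_n=(c+(n-1)\ell)q^n>0$. Moving mass from $n$ to $\infty$ thus preserves \eqref{eq:ob} and lowers $X$, and we may take $\mu_n=0$.

Let $\omega=1-\mu_\infty$, which is positive because $b_\infty<0$. Let $y=X/\omega\in[q^{n-1},q]$. The first inequality in \eqref{eq:ob} is equivalent to $y\geq\Delta q^n/d$. The second inequality and Jensen's inequality give
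\[
\omega\varphi(y)\geq\sum_{k<n}\mu_kb_k\geq(1-\omega)\beta .
\]
Hence $y$ belongs to $I=[\max\{\hat y,\Delta q^n/d\},q]$, and $X\geq\beta y/(\beta+\varphi(y))$.

Every $y\in I$ attains this bound. Set $\omega=\beta/(\beta+\varphi(y))$, and divide the mass $\omega$ between at most two adjacent positions $k<n$ so that the conditional mean of $q^K$ is $y$. Jensen's inequality then holds with equality, and \eqref{eq:ob} is satisfied.

We must therefore maximize $\rho(y)=(\beta+\varphi(y))/y$ on $I$. This function is monotone on each linear piece of $\varphi$. By \eqref{eq:beta} and \eqref{eq:b}, for $1\leq k\leq n-2$,
\[
\rho(q^{k+1})-\rho(q^k)=\Delta-\big(dq^n+nh\lambda q^{n-1}\big)q^{-k},
\]
which is decreasing in $k$. So $\rho$ is nondecreasing to the left of $q^{k^*}$ and nonincreasing to its right. Its maximum on $I$ is attained at $y^*$.

(iv) By (i) and (ii), $\lambda>\hi_n$ is necessary, so assume it. If $\lambda>\lambda_U$, then $d>\Delta q$. Hence $b_k<0$ for every $k\geq2$, including $k=\infty$, and \eqref{eq:ob} forces $\mu_1=1$.

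If instead $\lambda\leq\lambda_U$, then $\Delta q^{n-1}<d\leq\Delta q$. It follows that $n\geq3$, that $\Delta q^n/d<q$, and that $b_2\geq0$, so $\hat y\leq q^2$. Moreover, $\beta>0$ gives $dq^n+nh\lambda q^{n-1}<d\leq\Delta q$, so $k^*\geq2$. Thus $\X_n\leq y^*<q$.

(v) As $n\to\infty$, $\beta\to dq/\lambda>0$. The numbers $b_k$ do not depend on $n$ and converge to $-dq/\lambda$. Once $b_{n-1}<0$, the point $\hat y>0$ is a zero of $\varphi$, and by concavity it is the same for all larger $n$. The other two terms defining $y^*$ tend to zero. Eventually $y^*=\hat y$ and $\X_n=\hat y$.
\end{proof}

The upper threshold has a simple interpretation. Suppose that no firm hoards, and take a low firm that gets to move but knows nothing about its position. If it passes, a high rival follows with probability $R_n$. Information about the order can lower this probability after some signals, but it cannot change the average over all occasions on which firms move. When $hR_n>c$, some low firm must therefore want to acquire.

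With two firms, the thresholds are
\[
\lo_2=\max\{0,\lambda_U\}\ \leq\ \lambda_A\ <\ \hi_2=\frac{2\lambda_A}{1+\lambda_A}.
\]
By part (iv), BLL's conclusion that the first mover always acquires holds under \emph{every} timing structure exactly when $\lambda>\hi_2$. By part (i), the sufficient condition $\lambda\geq\lambda_U$ in their Proposition B2 is necessary for hoarding under any timing structure. BLL describe that condition as more demanding than $\lambda\geq\lambda_A$. In fact $\lambda_A-\lambda_U=\ell d/(h\Delta)\geq0$, so uncertainty about the order can create hoarding as well as remove it. In the Cournot example, hoarding is possible for every $\lambda$ and unavoidable for $\lambda>34/65$.

We next solve the direct $n$-firm version of BLL's game.

\begin{proposition}[Public order]\label{prop:public}
Let the order be commonly known, and suppose that $d\notin\{hq^k,\Delta q^k\}$ for all $k\geq1$. Let $s$ and $m$ be the smallest positive integers with $hq^s<d$ and $\Delta q^m<d$. Equilibrium behavior is unique: a low firm acquires if and only if its number of successors is in $\{s,s+m,s+2m,\dots\}$. Hence $X=0$ for $n\leq s$, and
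\[
X=q^{\,1+((n-1-s)\bmod m)}\qquad\text{for }n>s .
\]
\end{proposition}

\begin{proof}
Use backward induction, and consider a low firm with $r$ successors. If none of them would hoard, passing costs $h(1-q^r)$, which exceeds $c$ exactly when $r\geq s$. If the nearest successor that would hoard is $k$ positions later, passing costs $h-\Delta q^k$, which exceeds $c$ exactly when $k\geq m$. Ties are excluded. This gives the stated strategies, and for $n>s$ they imply $K=1+((n-1-s)\bmod m)$.
\end{proof}

For $n=2$, this is BLL's Proposition 1 away from ties. The cycle arises because a firm that hoards shields its immediate predecessors, who can then afford to pass.

For instance, let $(c,h,\ell)=(4,5,0)$ and $\lambda=1/2$. With a public order, the hoarding rates for $n=4,5,6,7,\dots$ are $1/2,1/4,1/8,1/2,\dots$. Partial information can reduce hoarding further. Since $b_4=1/16$ and $b_5=-5/16$, the smallest rate for large $n$ is $\hat y=11/192$.

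Finally, we turn to consumers. Following BLL, let consumer surplus be $CS_\theta$ after an acquihire with match $\theta$, and $CS_F+CS_E$ without an acquihire. Suppose $CS_H>CS_F+CS_E>CS_L$, and let $\lambda_{CS}=(CS_F+CS_E-CS_L)/(CS_H-CS_L)$.

\begin{corollary}[Consumer surplus]
Acquihires lower expected consumer surplus in some equilibrium of some timing structure if and only if $\lo_n\leq\lambda<\lambda_{CS}$. They lower it in every equilibrium of every timing structure if $\max\{\hi_n,\lambda_U\}<\lambda<\lambda_{CS}$.
\end{corollary}

\begin{proof}
Given $K=\infty$, the expected change in consumer surplus is positive. Given $K=k\leq n$, it is $(CS_H-CS_L)(1-q^k-\lambda_{CS})$. This is smallest at $k=1$, where it is negative exactly when $\lambda<\lambda_{CS}$. Now apply Proposition \ref{prop:main}, noting that $X=q$ means $\mu_1=1$.
\end{proof}

\section{Robustness and Limits to Regulation}\label{sec:robust}

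Above $\hi_n$, no rule for disclosing the order of moves eliminates hoarding. We now ask whether richer information or a different selling procedure can do so. The proofs are in Appendix \ref{app}.

\paragraph{Information about Rivals.} Let the signals depend in any way on the order and on all matches. The order itself remains independent of the matches. Define $w_k=(k-1)d+(k-2)\max\{c-\ell,0\}$ and
\begin{align*}
\X_n^I&=\min\Big\{\sum_{k=2}^nz_k:\ 0\leq z_k\leq\lambda q^{k-1},\ \sum_{k=2}^nw_kz_k\geq\beta\Big\},\\
\bar X_n^I&=\begin{cases}q&\text{if }\lambda\geq\lo_n,\\ (q-q^n)/\lambda_U&\text{if }\lambda<\lo_n.\end{cases}
\end{align*}
Since $w_k$ is increasing, the minimum is found by raising $z_n,z_{n-1},\dots$ in turn until the last constraint holds.

\begin{proposition}[Arbitrary signals]\label{prop:info}
The set of equilibrium hoarding rates over all such information structures is $[\X_n^I,\bar X_n^I]$. In particular, hoarding is unavoidable if and only if $\lambda>\hi_n$.
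\end{proposition}

Because $\bar X_n^I>0$, information about rivals makes hoarding possible for every $\lambda$. It does not shrink the region in which hoarding is unavoidable.

\paragraph{Other Selling Procedures.} Now let firms start out knowing only their own matches. A \emph{protocol} is a finite game form with perfect recall whose rules and chance moves do not depend on the matches. Each play ends either without a deal or with one firm acquiring the startup at price $\pi_E$. There are no other payments. Protocols can include simultaneous offers, repeated approaches, and communication through an intermediary.

We consider Bayes--Nash equilibria with the following property:
\begin{equation}\tag{S}\label{S}
\text{the startup is sold with probability one when }N\geq1 .
\end{equation}
Some such condition is needed, since a ban on acquihires trivially prevents hoarding. Condition \eqref{S} is automatic if play can end without a deal only after each firm has had an option to acquire for sure. A high firm that holds this option can secure its best payoff, $g$.

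Let $p_k=\Pr(N=k)$ and $u_k=d+\Delta((n-1)\lambda-k)$, and define
\begin{equation}\label{eq:XP}
\X_n^P=\min\Big\{\sum_{k=1}^{n-1}z_k:\ 0\leq z_k\leq p_k,\ \sum_{k=1}^{n-1}u_kz_k\geq\lambda\beta\Big\}.
\end{equation}

\begin{proposition}[Arbitrary protocols]\label{prop:protocol}
Consider all Bayes--Nash equilibria of all protocols, subject to \eqref{S}.
\begin{enumerate}[label=(\roman*)]
\item Each has $X\geq\X_n^P$. One with $X=0$ exists if and only if $\lambda\leq\hi_n$.
\item If $0<\X_n^P\leq q\Pr(N\geq2)$, the bound is attained. It is attained in a sequential equilibrium of a protocol in which firms first report to an intermediary and are then approached one at a time, each being free to acquire or pass.
\item For fixed $\lambda$ and fixed payoffs, the condition in (ii) holds for all sufficiently large $n$, and
\[
\X_n^P\sim\frac{h-c}{h-\ell}\sqrt{\frac{1-\lambda}{\lambda\,n\ln n}}\qquad(n\to\infty).
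\]
\item Suppose the acquirer's price may instead depend on the play. Then $X=0$ requires that the expected price, conditional on a sale, be at least $\pi_E+hR_n-c$.
\end{enumerate}
\end{proposition}

Part (iii) contrasts with Proposition \ref{prop:main}(v). An intermediary that controls the order and what firms know about it cannot make hoarding rare as $n$ grows. One that can also condition on the firms' reports can. Both limits hold payoffs fixed, so they are consistent with BLL's finding that hoarding disappears in large Cournot markets, where $h$ tends to zero.

\paragraph{General Match Distributions.} Return to the sequential game with arbitrary signals and an order independent of the types. Let a firm's type be a pair $(v,e)$, where $v$ is its net gain from acquiring and $e$ is the loss that this imposes on each rival. Types are i.i.d.\ and bounded, with $0\leq e\leq M$ and $\Pr(v=0)=0$. Hoarding now means acquisition by a firm with $v<0$. Assume $\lambda=\Pr(v>0)\in(0,1)$, define $q$ and $R_n$ as before, and set
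\[
h=\E[e\mid v>0],\qquad \Gamma=\E\big[(v+hR_n)\,\one\{-hR_n<v<0\}\big].
\]

\begin{proposition}[General matches]\label{prop:types}
If $\Gamma=0$, some timing structure has a Bayes--Nash equilibrium without hoarding. If $\Gamma>0$, every Bayes--Nash equilibrium under every information structure satisfies
\[
X\geq\frac12\Big(\frac{(1-q^n)\Gamma}{M}\Big)^2 .
\]
\end{proposition}

With two types, $\Gamma>0$ is again the condition $\lambda>\hi_n$. For fixed $\lambda$ and payoffs, $\Gamma\to qd$ as $n$ grows, so $\X_n^I$ also stays bounded away from zero.

\section{Conclusion}

With i.i.d.\ binary matches and a price equal to the startup's stand-alone value, we have determined which hoarding rates are consistent with equilibrium, for any number of firms and any information about the order of moves. When $hR_n>c$, a regulator can predict hoarding with positive probability without knowing how firms came to meet the startup. Between the two thresholds, payoffs and priors do not settle the matter, and evidence on timing is needed.

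Some questions remain open. We have not characterized hoarding rates when prices are negotiated under an uncertain order. For general match distributions, we give the exact condition for unavoidable hoarding but only a lower bound on its rate. For arbitrary protocols, we have shown that our bound is attained only when it is zero or satisfies the condition in Proposition \ref{prop:protocol}(ii).

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:info}}

Let $T$ be the position of the first high firm, with $T=\infty$ if there is none. Then $\Pr(T=k)=\lambda q^{k-1}$ for $k\leq n$. In both constructions below, the order is uniform, every signal not specified is ``leave,'' and low firms obey their signals.

\paragraph{Smallest rate.} For a realized equilibrium play, consider the low firms that move and pass. Let $G$ be the sum, over these firms, of the loss that the firm eventually suffers minus $c$. Summing the gains from the deviations ``always acquire'' gives $\E G\leq0$.

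Let $G_0=(T-1)d$ if $T\leq n$, and $G_0=-nc$ otherwise. This is the value of $G$ when no firm hoards, and $\E G_0=\beta$ by \eqref{eq:beta}. If the firm in position $j<T$ hoards, then $G=(j-1)(\ell-c)$. In that case $G_0-G\leq w_T$ if $T\leq n$, and $G_0-G<0$ if $T=\infty$. With $z_k=\Pr(\text{hoarding},\,T=k)$, we obtain
\[
\beta\leq\E[G_0-G]\leq\sum_{k=2}^nw_kz_k .
\]
Thus $X\geq\X_n^I$.

Conversely, the program is feasible because $\sum_kw_k\lambda q^{k-1}\geq\E G_0$. Let $z$ solve it. When $T=k\in\{2,\dots,n\}$, send ``take'' to one firm with probability $z_k/(\lambda q^{k-1})$. Choose position $k-1$ if $c\geq\ell$, and position $1$ otherwise. A firm that disobeys ``take'' loses $h>c$. The gain from disobeying ``leave'' is $\E G/n=(\beta-\sum_kw_kz_k)/n\leq0$. Every information set of a low firm is reached, so this is an equilibrium with rate $\X_n^I$. Clearly $\X_n^I>0$ if and only if $\beta>0$.

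\paragraph{Largest rate.} A high first mover acquires, so $X\leq q$. For $\lambda\geq\lo_n$, this is attained by Proposition \ref{prop:main}.

Let $\lambda<\lo_n$, so that $d<\Delta q^{n-1}$ and $c-\ell=\Delta-d>0$. Write $X=x+x'$, where $x\leq q-q^n$ is the probability of hoarding with $T\leq n$, and $x'$ is that of hoarding with $T=\infty$. A hoarder that passes loses at most $h$ in the first case and at most $\ell$ in the second. Summing the gains from the deviations ``always pass when low'' gives $dx\geq(c-\ell)x'$. Hence
\[
X\leq(q-q^n)\frac{\Delta}{c-\ell}=\bar X_n^I .
\]

To attain this, send ``take'' to position $1$ whenever $2\leq T\leq n$. When $T=\infty$, send ``take'' to positions $1$ and $2$ with probability $d(q-q^n)/((c-\ell)q^n)$. This probability is below one because $d<\Delta q^{n-1}$. A low firm that moves after ``take'' is indifferent. A low firm that moves after ``leave'' infers that no other firm will acquire, so it passes. Both information sets are reached, and the rate is $\bar X_n^I$.

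Public randomization between the two extreme structures yields every intermediate rate.\qed

\subsection{Proof of Proposition \ref{prop:protocol}}

\paragraph{Part (i).} Let $z_k=\Pr(\text{hoarding},\,N=k)$, so that $z_n=0$. Sum over firms the expected equilibrium loss conditional on being low. By \eqref{S}, the sum is
\[
\Lambda=\frac1q\Big[\sum_{k=0}^{n-1}z_k\big(c+(n-k-1)\ell\big)+\sum_{k=1}^n(p_k-z_k)(n-k)h\Big].
\]
Now let a low firm $i$ play the strategy of its high type. By independence, the acquirer's identity and the other firms' matches have the same joint distribution as in equilibrium conditional on $\theta_i=H$. The expected losses under these deviations sum to
\[
\Lambda'=\frac1\lambda\sum_{k=1}^n\Big[z_kk\ell+(p_k-z_k)\big(c+(k-1)h\big)\Big].
\]
Using $\sum_{k\geq1}kp_k=n\lambda$ and $\sum_{k\geq1}(n-k)p_k=nq-nq^n$, we find
\begin{equation}\label{eq:IC}
\lambda q(\Lambda'-\Lambda)=\sum_{k=1}^{n-1}u_kz_k-\lambda\big(c+(n-1)\ell\big)z_0-\lambda\beta .
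\end{equation}
Equilibrium requires $\Lambda'\geq\Lambda$. So $(z_1,\dots,z_{n-1})$ is feasible in \eqref{eq:XP}, and $X\geq\X_n^P$.

The games of Section \ref{sec:model} are protocols, and their equilibria satisfy \eqref{S}. In particular, \eqref{eq:XP} is always feasible. If $\lambda>\hi_n$, then $\beta>0$ and $\X_n^P>0$. Otherwise Proposition \ref{prop:main} provides an equilibrium with $X=0$.

\paragraph{Part (ii).} Here $\beta>0$. Let $z$ solve \eqref{eq:XP}, put $z_0=z_n=0$, and write $X=\X_n^P$. The last constraint in \eqref{eq:XP} binds, since otherwise $z$ could be scaled down. Because $u_k$ is strictly decreasing, either $z_1=p_1$ or $z_k=0$ for all $k\geq2$. Indeed, in any other case, shifting mass to $z_1$ would make the constraint slack.

Firms privately report $H$ or $L$. Let $k$ be the number of $H$-reports. The intermediary orders the firms as follows.
\begin{itemize}
\item With probability $z_k/p_k$, a uniformly chosen $L$-reporter comes first and is told ``take.''
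\item The $H$-reporters follow in uniform random order and are told ``take.''
\item The remaining $L$-reporters come last and are told ``leave.''
\end{itemize}
A firm that is approached observes only its message and that the startup is available. If all firms are truthful and obedient, \eqref{S} holds and the hoarding rate is $X$. Also $\Lambda'=\Lambda$ by \eqref{eq:IC}. We check all unilateral deviations.

\emph{A low firm reports $L$.} After ``take,'' passing costs $h>c$. It is approached with ``leave'' only if all its rivals are low, and passing then costs nothing. So obedience is optimal, and its expected loss is $\Lambda/n$.

\emph{A low firm reports $H$.} If it acquires when approached, its expected loss is $\Lambda'/n=\Lambda/n$. It is approached only if it is placed first. The probability that this happens with $k$ $H$-reports in total is $(p_k-z_k)/(n\lambda)$. Passing rather than acquiring saves $c$ if $k=1$ and costs an extra $d$ if $k\geq2$. Passing is therefore no better if
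\[
d\sum_{k\geq2}(p_k-z_k)-c(p_1-z_1)\geq0 .
\]
This is clear if $z_1=p_1$. Otherwise $z_k=0$ for $k\geq2$, and the left side is at least $d\Pr(N\geq2)-cp_1=(1-q^n)(hR_n-c)>0$.

\emph{A high firm.} It optimally acquires whenever approached. Reporting $H$ and reporting $L$ then yield, respectively,
\[
-\frac{\Lambda'}n+(g+c)\frac{1-q^n-X}{n\lambda}\qquad\text{and}\qquad-\frac\Lambda n+(g+c)\frac X{nq}+gq^{n-1}.
\]
Truth-telling is thus optimal if $X/(nq)+q^{n-1}\leq(1-q^n-X)/(n\lambda)$. This rearranges to the assumed inequality $X\leq q\Pr(N\geq2)$.

Given either report, a firm is approached with positive probability with each message that it can receive. Bayes' rule therefore determines its beliefs. Prescribing best replies after a firm's own misreport completes a sequential equilibrium.

\paragraph{Part (iii).} Let $\sigma=\sqrt{n\lambda q}$ and $W=(n\lambda-N)/\sigma$. Then $u_N=\Delta\sigma W+d-\Delta\lambda$, and $\lambda\beta\to dq$.

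We use two standard facts about the binomial distribution. First, each absolute moment of $W$ is bounded uniformly in $n$. Second, if $t\to\infty$ and $t=o(n^{1/6})$, then $\Pr(W>t)\sim1-\Phi(t)$, where $\Phi$ is the standard normal distribution function \citep[Section VII.6]{Feller}. For fixed $\alpha>0$ and $t=\sqrt{\alpha\ln n}$, this gives $\Pr(W>t)=n^{-\alpha/2+o(1)}$.

First take $\alpha<1$. Put $x=\lambda\beta/(\Delta\sigma t+d-\Delta\lambda)$, which is $O(n^{-1/2})$. For large $n$, the event $\{W>t,\,N\geq1\}$ has probability greater than $x$, and it excludes $N=n$. Placing total mass $x$ on the corresponding indices gives a feasible point of \eqref{eq:XP}. Hence
\[
\X_n^P\leq(1+o(1))\frac{dq}{\Delta\sigma t}.
\]

Next take $\alpha>1$, and choose $r>1$ with $\alpha(1-1/r)>1$. Every feasible $z$ satisfies
\[
\lambda\beta\leq\sum_ku_kz_k\leq(\Delta\sigma t+d)\sum_kz_k+\Delta\sigma\,\E[W\one\{W>t\}].
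\]
By H\"older's inequality, the last term is at most $\Delta\sigma\|W\|_r\Pr(W>t)^{1-1/r}$, which tends to zero. Hence $\X_n^P\geq(1-o(1))\,dq/(\Delta\sigma t)$.

Letting $\alpha$ tend to one from each side gives $\X_n^P\sim dq/(\Delta\sigma\sqrt{\ln n})$, which is the stated formula. Since $q\Pr(N\geq2)\to q$, the condition in (ii) eventually holds.

\paragraph{Part (iv).} Let the expected price conditional on a sale be $\pi_E+\eta$, and suppose $X=0$. Only the acquirer pays, so $\Lambda$ is as in part (i) with $z=0$, while $\Lambda'$ increases by $\eta(1-q^n)/\lambda$. By \eqref{eq:IC}, equilibrium requires $q(1-q^n)\eta\geq\lambda\beta$. By \eqref{eq:beta}, this is $\eta\geq hR_n-c$.\qed

\subsection{Proof of Proposition \ref{prop:types}}

We use the identity
\begin{equation}\label{eq:avg}
\sum_{j=1}^nq^{j-1}(1-q^{n-j})=R_n\sum_{j=1}^nq^{j-1}=R_n\,\frac{1-q^n}\lambda .
\end{equation}

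Suppose $\Gamma=0$. Take a uniform order with uninformative signals, and let firms acquire exactly when $v>0$. A firm that moves is in position $j$ with probability proportional to $q^{j-1}$. By \eqref{eq:avg}, passing costs it $hR_n$ in expectation. Almost every type with $v<0$ has $v\leq-hR_n$, so this is an equilibrium.

Suppose $\Gamma>0$, and fix any equilibrium. Almost surely, a firm with $v>0$ acquires if it moves. Index the types by position. Let $T$ be the first position with $v>0$, and let $\tau$ be the acquirer's position. Either equals $\infty$ if there is no such position, and we set $e_\infty=0$. With $C=(-hR_n,0)$, define
\[
G=\sum_{j\leq n,\ j<\tau}\one\{v_j\in C\}(v_j+e_\tau),\qquad G_0=\sum_{j\leq n,\ j<T}\one\{v_j\in C\}(v_j+e_T).
\]
Each firm could deviate by acquiring whenever $v\in C$ and otherwise playing as before. The gains from these deviations sum to $\E G$, so $\E G\leq0$. By independence and \eqref{eq:avg},
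\[
\E G_0=\sum_{j=1}^nq^{j-1}\,\E\big[\one\{v\in C\}\big(v+h(1-q^{n-j})\big)\big]=\frac{(1-q^n)\Gamma}\lambda .
\]

Without hoarding, $\tau=T$ and $G=G_0$. With hoarding, $\tau<T$, and each of the $J=\min\{T-1,n\}$ positions before $T$ contributes at most $M$ to $G_0-G$. Since $\Pr(J\geq j)\leq q^j$, we have $\E J^2\leq\sum_{j\geq1}(2j-1)q^j\leq2/\lambda^2$. The Cauchy--Schwarz inequality now gives
\[
\frac{(1-q^n)\Gamma}\lambda\leq\E[G_0-G]\leq M\,\E[J\,\one\{\text{hoarding}\}]\leq\frac{M\sqrt{2X}}\lambda ,
\]
which is the stated bound.\qed

\end{document}
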